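# The Doubly Dirty Gaussian Multiple Access Channel with Feedback under Strong Interference

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study the two-user Gaussian Multiple Access Channel (MAC) with noiseless feedback and three independent additive Gaussian states. One state is known non-causally to both transmitters, and each of the other two is known non-causally to one transmitter. The noise has unit variance, the input powers are $P_1$ and $P_2$, and the states may be arbitrarily strong. We show that feedback to one transmitter attains the single-user bound $R_1+R_2\le\frac12\log(1+\min\{P_1,P_2\})$ if and only if $|P_1-P_2|\ge1$. For such powers this gives the capacity region with partial and with two-sided feedback, at every signal-to-noise ratio. For the remaining powers we give inner and outer bounds under partial feedback. At equal powers $P\to\infty$ they determine the sum capacity as $\frac12\log(P+\frac34+o(1))$, which is strictly more than is possible without feedback.**

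## I. Introduction

Gaarder and Wolf [1] discovered that feedback can enlarge the capacity region of a MAC. Cover and Leung [2] gave a general achievable region, and Willems and van der Meulen [3] showed that one feedback link suffices to achieve it. Ozarow [4] solved the Gaussian MAC with two-sided feedback by extending the Schalkwijk–Kailath (SK) scheme [5].

Gel'fand and Pinsker [6] solved the single-user channel with non-causal state information, and Costa [7] showed that a known additive Gaussian state costs nothing. Merhav and Weissman [8] cancelled such a state in the initial condition of the SK scheme. Wu, Vishwanath and Arapostathis [9] used this device to recover Ozarow's region when both transmitters know the whole state.

Hajizadeh and Hodtani [10] posed the problem in which the transmitters share a state $S_0$, hold private states $S_1$ and $S_2$, and receive two-sided or partial feedback. For non-causal states they gave inner bounds based on binning. We treat the Gaussian version of their model, and use none of their results.

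Without feedback this is the doubly dirty MAC of Philosof, Zamir, Erez and Khisti [11]. Let the noise variance be one and put $P=\min\{P_1,P_2\}$. For strong interference they proved $R_1+R_2\le\frac12\log(1+P)$, and met this bound with lattices when $\sqrt{P_1P_2}\ge P+1$. At equal powers their lattice rate is $\frac12\log(P+\frac12)$, whereas binning with Costa's auxiliary variables gives no positive rate. Wang [12] studied the channel with conferencing transmitters. The scheme of [9] does not carry over, because each transmitter's feedback is swamped by the other's state.

Our contributions, all for strong interference, are the following.

1. We find the capacity region with partial or two-sided feedback whenever $|P_1-P_2|\ge1$ (Theorems 1 and 2).
2. For partial feedback we prove a new outer bound and show that the condition $|P_1-P_2|\ge1$ is necessary for the single-user bound. Below this threshold we determine the capacity region to within $O(P^{-3/2})$ (Theorems 3 and 4).
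3. We show that the gain from feedback is strict for an explicit range of powers (Theorem 5).

The closest earlier results concern the helper problem [11], [13], which has only one state and no feedback. Our rate equals the helper rate of [11] before time sharing, so feedback in effect removes the second private state. Yang, Liang, Shamai and Poor [14] found when the helped user reaches its interference-free capacity, using the transport method of Polyanskiy and Wu [15]. Our converse must also allow an input that depends on the past noise. Its main inequality, Lemma 1, adapts the mass-transport proof of Gaussian inequalities in [16].

Section II sets up the model, and Section III contains the theorems and their proofs.

## II. Definitions

*Definition 1:* The channel is
$$Y_i=X_{1i}+X_{2i}+S_{0i}+S_{1i}+S_{2i}+Z_i,\qquad i=1,\dots,n,$$
where $S_{ki}\sim\mathcal N(0,Q_k)$ and $Z_i\sim\mathcal N(0,1)$. These variables and the uniform messages $M_1,M_2$ are mutually independent. Transmitter $k$ knows $(M_k,S_0^n,S_k^n)$ and obeys $\sum_iX_{ki}^2\le nP_k$, where $P_k>0$. The receiver sees only $Y^n$. Achievability refers to vanishing average error probability.

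*Definition 2:* With two-sided feedback (TSF), both $X_{1i}$ and $X_{2i}$ may also depend on $Y^{i-1}$. With partial feedback (PF), only $X_{1i}$ may. With no feedback (NF), neither may. No order is assumed between $P_1$ and $P_2$.

*Definition 3:* The strong-interference capacity regions $\mathcal C_{TSF},\mathcal C_{PF},\mathcal C_{NF}$ are the intersections of the corresponding capacity regions over all $Q_0\ge0$ and $Q_1,Q_2>0$. Their largest sum rates are $C_{TSF},C_{PF},C_{NF}$.

Logarithms are natural, and we write
$$C(x)=\tfrac12\log(1+x),\qquad P=\min\{P_1,P_2\},\qquad \Delta=|P_1-P_2|.$$
For $0\le J\le1$ let
$$\varphi_p(J)=\sqrt{pJ}+\sqrt{1-J},\qquad \psi_p(J)=1-J+\sqrt{J(p+J)}.$$
The function $\varphi_p$ attains its maximum $\sqrt{1+p}$ only at $J=p/(1+p)$. The function $\psi_p$ is strictly increasing, since $p+2J>2\sqrt{J(p+J)}$, and $\psi_p(1)=\sqrt{1+p}$.

We drop the superscripts on vectors and use $|\cdot|$ for the Euclidean norm.

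## III. Main Results

Define
$$R_*=\begin{cases}C(P),&\Delta\ge1,\\[4pt] \dfrac12\log\dfrac{(1+P_1+P_2)^2}{1+2(P_1+P_2)+\Delta^2},&\Delta<1.\end{cases}\tag{1}$$

***Theorem 1:*** With partial feedback and any state powers, every nonnegative pair with $R_1+R_2<R_*$ is achievable.

***Remark 1.1:*** Transmitter 2 uses a dirty-paper code addressed to transmitter 1. Decoding it lets transmitter 1 see the effective noise and run an SK recursion. The receiver computes only a linear statistic modulo one. The message of the dirty-paper code tells transmitter 1, one frame ahead, what transmitter 2 will add to that statistic.

***Proof:*** There is a $J\in(0,1]$ with
$$\min\{C(P_1J),\ \log\varphi_{P_2}(J)\}=R_*.$$
If $P_2\ge P_1+1$, take $J=1$. If $P_1\ge P_2+1$, take $J=P_2/(1+P_2)$. Otherwise take $J=4P_2/((P_1-P_2+1)^2+4P_2)$, which makes both terms equal to (1).

Fix $\alpha$ with $0<\log\alpha<R_*$. Choose $p<P_2$ and $\epsilon>0$ such that
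$$\alpha<\varphi_p(J),\qquad(\alpha^2-1)(1/J+2\epsilon)<P_1.\tag{2}$$
We use frames $0,\dots,K$, each consisting of $B\ge4$ blocks of length $m$. For the blocks $v(0),\dots,v(B-1)$ of a frame put
$$T(v)=\sum_{b=0}^{B-1}\alpha^{-b}v(b)\in\mathbb R^m .$$

***Codebook Generation:*** Let $\kappa=\sqrt{(1/J-1)/p}$. Consider the scalar variables $X\sim\mathcal N(0,p)$, independent of $(S_2,Z)$, and
$$L=S_2+(1+\kappa)X,\qquad W=S_2+X+Z.$$
Since $W-L=Z-\kappa X$ has variance $1/J$,
$$I(L;W)-I(L;S_2)=h(L|S_2)-h(L|W)\ge\tfrac12\log\big((1+\kappa)^2pJ\big)=\log\varphi_p(J).$$

For each block, independently draw Costa's random code [7] for $L$, with $\lceil\alpha^m\rceil$ bins. Its encoder takes the first word $L$ in the given bin whose empirical second moments with $S_2$ are close to their nominal values. It sends $X_2=(L-S_2)/(1+\kappa)$. If there is no such word, it sets $L=S_2$.

For a small enough tolerance, $|X_2|^2\le mP_2$ always. By (2), the covering and packing argument of [6], [7] applies. For each bin index, with probability tending to one as $m\to\infty$, the word $L$ and its bin can be decoded from $W$, and
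$$|W-L|^2\le m(1/J+\epsilon).\tag{3}$$

Let $q=\lfloor\alpha^B/B\rfloor$, and let $\delta>0$ be specified below. By the greedy construction there is a code $\mathcal D\subset\{0,\dots,q-1\}^m$ with minimum Hamming distance above $2\delta m$ and at least $2^{-m}q^{m(1-2\delta)}$ words.

***Encoding:*** Each frame $j\ge1$ is allotted to one user $k$, whose data select a word $c_k\in\mathcal D$. The other user's word is zero.

Transmitter 2 prepares its entire input in advance, working backwards from frame $K$, where it uses fixed bin indices. Once the words $L(b)$ of frame $j\ge1$ are chosen, it finds $d_j\in\{0,\dots,4q-1\}^m$ with
$$\frac{d_j}{4q}\equiv\frac{c_2}{q}-T(L)+\eta\pmod 1,\qquad\max_i|\eta_i|\le\frac1{8q}.$$
Since $4q\le\alpha^B$, the $B$ bin indices of frame $j-1$ can carry $d_j$, and it uses them for this purpose.

Transmitter 1 is silent in frame 0. After each block it computes
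$$W(b)=Y(b)-X_1(b)-S_0(b)-S_1(b),$$
decodes $L(b)$ and its bin, and forms $\tilde Z(b)=W(b)-L(b)$. It therefore knows $d_j$ when frame $j$ starts. In that frame it sets
$$e(0)=\Big[\frac{c_1}q+\frac{d_j}{4q}-T(S_0+S_1)\Big]\bmod1\ \in[0,1)^m,$$
$$X_1(b)=(1-\alpha^{-2})e(b),\qquad e(b+1)=\alpha^{-1}e(b)-\alpha\tilde Z(b).\tag{4}$$
It falls silent if its next symbol would violate the power constraint.

***Decoding:*** By (4), $X_1(b)+\tilde Z(b)=e(b)-\alpha^{-1}e(b+1)$. Hence $T(X_1+\tilde Z)=e(0)-\alpha^{-B}e(B)$. Since $Y=X_1+\tilde Z+L+S_0+S_1$,
$$T(Y)\equiv\frac{c_1+c_2}{q}+\eta-\alpha^{-B}e(B)\pmod1.\tag{5}$$
The receiver rounds $qT(Y)$ to the nearest integers modulo $q$ and then decodes $\mathcal D$.

***Analysis of the error probability:*** Fix $B$ and $K$, and let $m\to\infty$. The following statements hold with probability tending to one.

The bin indices of a frame depend only on the messages and on the states and codebooks of later frames. So transmitter 1 decodes every block correctly and (3) holds. Given these indices, the vectors $\tilde Z(b)$ of the frame are independent. Their laws are rotation invariant, because the codebooks, states and noise are isotropic and the selection rule uses only inner products. Their pairwise inner products are therefore $o(m)$.

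Solving (4) gives $e(b)=\alpha^{-b}e(0)-\sum_{l<b}\alpha^{2+l-b}\tilde Z(l)$, so
$$\frac{|e(b)|}{\sqrt m}\le\alpha^{-b}+\sqrt{\frac{\alpha^2(1/J+2\epsilon)}{1-\alpha^{-2}}},\qquad
\frac{|X_1(b)|}{\sqrt m}\le\alpha^{-b}+\sqrt{(\alpha^2-1)(1/J+2\epsilon)}.$$
By (2), the power constraint is not reached when $B$ is large. Moreover $|e(B)|^2\le\Gamma m$, with $\Gamma$ independent of $B$.

Thus at most $16\Gamma m/B^2$ coordinates of $\alpha^{-B}e(B)$ have magnitude $1/(4q)$ or more. By (5), all other coordinates are rounded correctly. With $\delta=16\Gamma/B^2$, the code $\mathcal D$ corrects the errors. Hence some fixed choice of codebooks has vanishing error probability.

The sum rate is at least
$$\frac K{K+1}\cdot\frac{(1-2\delta)\log q-\log2}{B},$$
which tends to $\log\alpha$ as $B,K\to\infty$. The allotment of frames divides it between the users in any proportion. ∎

***Theorem 2:*** For all powers, $C_{TSF}\le C(P)$. If $\Delta\ge1$, then
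$$\mathcal C_{PF}=\mathcal C_{TSF}=\{(R_1,R_2)\ge0:\ R_1+R_2\le C(P)\}.$$

From here on, entropies and mutual informations of $n$-vectors are divided by $n$, and a subscript $\Theta$ denotes conditioning on $\Theta$. We put
$$\langle A,A'\rangle=\tfrac1nE[A\cdot A'],\qquad\|A\|^2=\langle A,A\rangle,\qquad g(x)=\tfrac12\log(2\pi ex).$$
We repeatedly use $h(A|A')\le g(\|A-E[A|A']\|^2)$. For a code, $\Theta=(M_1,M_2,S_0)$, $R=R_1+R_2$ and $a=1+\sqrt{P_1}+\sqrt{P_2}$.

***Converse:*** We check that the argument of [11] survives feedback. Fano's inequality gives
$$R\le h(Y|S_0,S_2)-h_\Theta(Y|S_2)+o(1).$$
The first term is at most $g((\sqrt{Q_1}+a)^2)$. The second is
$$h_\Theta(Y|S_2)=h_\Theta(Y|S_1,S_2)+h(S_1)-h_\Theta(S_1|Y,S_2).$$
By the chain rule, $h_\Theta(Y|S_1,S_2)=g(1)$. Since $(\Theta,Y,S_2)$ determines $X_2$ and $\langle X_1,Z\rangle=0$,
$$h_\Theta(S_1|Y,S_2)\le h(X_1+Z)\le g(1+P_1).$$
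Hence $R\le C(P_1)+\log(1+a/\sqrt{Q_1})$. Let $Q_1\to\infty$, and repeat with the users exchanged. Achievability is Theorem 1. ∎

The remaining converses rest on three lemmas. In them $\Theta$ is arbitrary, all vectors are square integrable, and $Z\sim\mathcal N(0,I_n)$ is independent of $(\Theta,G)$. We set
$$W=G+Z,\qquad\rho=E[Z|W,\Theta],\qquad J=\|\rho\|^2.$$
If $f$ is the density of $W$ given $\Theta$, then $\rho=-\nabla\log f(W)$. So $J\in(0,1]$ is the normalized Fisher information. Also
$$\langle\rho,Z\rangle=J,\qquad\langle\rho,W\rangle=1,\qquad\|\rho-JZ\|^2=J(1-J).\tag{6}$$

We use two known results.

* **Optimal transport** [17], [18]. If $\mu,\nu$ have densities and finite second moments, the gradient $\Phi$ of some convex function maps $\mu$ to $\nu$ and has least quadratic cost among all couplings. It satisfies $f_\mu=(f_\nu\circ\Phi)\det D\Phi$ $\mu$-almost everywhere. Here $D\Phi\succeq0$ is the absolutely continuous part of the distributional derivative.
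* **Stam's inequalities with de Bruijn's identity** [19]. After averaging over $\Theta$ by Jensen's inequality, they give, for an independent standard Gaussian $Z'$,
$$h_\Theta(W)\ge g(1/J),\qquad h_\Theta(W+\sqrt tZ')-h_\Theta(W)\le C(tJ).\tag{7}$$

***Lemma 1:*** For every $A$ jointly distributed with $(\Theta,G,Z)$,
$$h_\Theta(A)-h_\Theta(W)\le\log\big(1-J+\sqrt J\,\|A-W+\rho\|\big).$$

***Proof:*** By the Jensen and Cauchy–Schwarz inequalities it suffices to treat constant $\Theta$. We may assume that $A$ has a density and finite entropy.

For $0<\beta<1$ let $u(w)=w+\beta\nabla\log f(w)$. Its Jacobian is
$$Du(w)=(1-\beta)I+\beta\,\mathrm{Cov}(G|W=w)\succeq(1-\beta)I.$$
So $u$ is a smooth diffeomorphism of $\mathbb R^n$, and $U=u(W)=W-\beta\rho$ has a positive density.

Let $\Phi$ be the optimal map from the law of $U$ to the law of $A$. Its convex potential is finite everywhere, so $\Phi$ is locally bounded. Put
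$$\Psi=\Phi\circ u,\qquad H=(D\Phi\circ u)\,Du.$$
As a product of two positive semidefinite matrices, $H$ has nonnegative eigenvalues. The change-of-variables formula, the arithmetic–geometric mean inequality and Jensen's inequality give
$$h(A)-h(W)=\tfrac1nE\log\det H(W)\le\log\big(\tfrac1nE\,\mathrm{tr}H(W)\big).\tag{8}$$

We claim that $\frac1nE\,\mathrm{tr}H(W)\le\langle\Psi(W),\rho\rangle$. Let $\Phi_\epsilon$ be a mollification of $\Phi$, and let $\chi$ be a smooth, compactly supported function with values in $[0,1]$. Then
$$\int\chi f\,\mathrm{div}(\Phi_\epsilon\circ u)=-\int(\Phi_\epsilon\circ u)\cdot\nabla(\chi f).$$
The divergence is nonnegative. Its lower limit as $\epsilon\to0$ is at least $\mathrm{tr}H$ almost everywhere, because the singular part of the derivative of $\Phi$ is positive semidefinite. Fatou's lemma and dominated convergence yield
$$E[\chi\,\mathrm{tr}H]\le E[\chi\,\Psi\cdot\rho]-E[\Psi\cdot\nabla\chi],$$
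with all functions evaluated at $W$. Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. The claim follows because $\Psi(W)$ and $\rho$ are square integrable.

By (6) and the optimality of $\Phi$,
$$\langle\Psi(W),\rho\rangle=\langle U,\rho\rangle+\langle\Phi(U)-U,\rho\rangle\le1-\beta J+\sqrt J\,\|A-U\|.$$
Insert this in (8) and let $\beta\to1$. ∎

***Lemma 2:*** Suppose that $G=S+X$, that $\|X\|^2\le p$, and that $Z$ is independent of $(\Theta,S,X)$. Then
$$r:=h_\Theta(S)-h_\Theta(W)\le\log\varphi_p(J).$$

***Proof:*** We may assume $h_\Theta(S)$ is finite. Put $N=X+Z=W-S$ and $J_0=p/(1+p)$. Since $h_\Theta(W|S)\ge g(1)$,
$$r\le h_\Theta(N|W)-g(1)\le\tfrac12\log\big(1+\|X\|^2-\|E[N|W,\Theta]\|^2\big).\tag{9}$$

Suppose $J\ge J_0$. By (6) and $\langle X,Z\rangle=0$,
$$\langle N,\rho\rangle=J+\langle X,\rho-JZ\rangle\ge\sqrt J\big(\sqrt J-\sqrt{p(1-J)}\big)\ge0.$$
Since $\rho$ is a function of $(W,\Theta)$, it follows that $\|E[N|W,\Theta]\|\ge\sqrt J-\sqrt{p(1-J)}$. Now use (9) and the identity
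$$1+p-\big(\sqrt J-\sqrt{p(1-J)}\big)^2=\varphi_p(J)^2.$$

Suppose $J<J_0$. The argument for (9), with noise variance $1+t$, gives $h_\Theta(S)-h_\Theta(W+\sqrt tZ')\le C(p/(1+t))$. By (7),
$$r\le C(tJ)+C\big(p/(1+t)\big).$$
At $1+t=\sqrt{p(1-J)/J}>1$ the right side equals $\log\varphi_p(J)$. ∎

***Lemma 3:*** Fix $p>0$ and put $J_0=p/(1+p)$. Take a sequence of systems as in Lemma 2, of any dimensions, with $r\to C(p)$. Let $L=S+X/J_0$. Then:

(a) $J\to J_0$ and $\|W-L-\rho/J_0\|\to0$.

(b) If $\limsup\|A-L\|^2\le D$, then $\limsup\,[h_\Theta(A)-h_\Theta(W)]\le\frac12\log(J_0D)$.

***Proof:*** (a) Lemma 2 forces $J\to J_0$. Inequality (9) forces
$$\|X\|^2\to p,\qquad\|E[N|W,\Theta]\|\to0,\qquad h_\Theta(N|W)\to g(1+p).\tag{10}$$
Hence $\langle N,\rho\rangle\to0$, that is, $\langle X,\rho\rangle\to-J_0$. Since $W-L=Z-X/p$, we obtain $\|W-L\|^2\to1/J_0$ and $\langle W-L,\rho\rangle\to1$. Expanding the square proves (a).

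(b) Fix $\epsilon>0$ and let $V=L+\sqrt\epsilon Z'$, with $Z'$ standard Gaussian and independent of everything else. By (a),
$$I_\Theta(L;V|W)\le C\big(\|W-L-\rho/J_0\|^2/\epsilon\big)\to0.$$
Data processing gives $I_\Theta(A;V)\le I_\Theta(L;V)=I_\Theta(W;V)+o(1)$. Therefore
$$h_\Theta(A)-h_\Theta(W)\le h_\Theta(A|V)-h_\Theta(W|V)+o(1)\le g(D+\epsilon)-h_\Theta(W|V)+o(1).$$

Likewise $I_\Theta(N;V|W)\to0$, so (10) gives $h_\Theta(N|W,V)\to g(1+p)$. Because $\|N\|^2\le1+p$, this implies $\|E[N|W,V,\Theta]\|\to0$. The identity
$$Z=(1-J_0)N+J_0(W-L)$$
then shows that $\|E[Z|W,V,\Theta]\|^2\le J_0+o(1)$.

As $Z$ is independent of $(\Theta,V,G)$, we may apply (7) with $(\Theta,V)$ in place of $\Theta$. It gives $h_\Theta(W|V)\ge g(1/J_0)-o(1)$. Take the upper limit and then let $\epsilon\to0$. ∎

***Theorem 3:*** For all powers,
$$C_{PF}\le\log\max_{0\le J\le1}\min\{\psi_{P_1}(J),\ \varphi_{P_2}(J)\}.$$

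***Converse:*** Let $G=X_2+S_2$ and $W=G+Z$. Transmitter 2 has no feedback, so $Z$ is independent of $(\Theta,S_2,X_2)$, and $S_1$ is independent of $(\Theta,W,Z)$.

By induction on $i$, given $(\Theta,S_1)$ the prefixes $Y^{i-1}$ and $W^{i-1}$ determine each other, and either one determines $X_{1i}$. The chain rule gives $h_\Theta(Y|S_1)=h_\Theta(W)$. Fano's inequality, conditioned on $(S_0,S_1)$, then yields
$$R\le g\big((\sqrt{Q_2}+a)^2\big)-h_\Theta(W)+o(1).$$

Next, since $S_1=Y-S_0-(X_1+W)$,
$$h_\Theta(Y)=h_\Theta(W)+g(Q_1)-h_\Theta(S_1|Y)\ge h_\Theta(W)+g(Q_1)-h_\Theta(X_1+W).$$
Fano's inequality, conditioned on $S_0$ alone, yields
$$R\le h_\Theta(X_1+W)-h_\Theta(W)+\log\Big(1+\frac{\sqrt{Q_2}+a}{\sqrt{Q_1}}\Big)+o(1).$$

Take $Q_1=Q_2^2\to\infty$, and choose a sufficiently good code for each value. Along this sequence,
$$C_{PF}\le h_\Theta(S_2)-h_\Theta(W)+o(1),\tag{11}$$
$$C_{PF}\le h_\Theta(X_1+W)-h_\Theta(W)+o(1).\tag{12}$$

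The input $X_1$ is a function of $(\Theta,S_1,W)$, and $\rho=E[Z|\Theta,S_1,W]$. Also $X_{1i}$ is independent of $Z_i$. Thus
$$\langle X_1,\rho\rangle=\langle X_1,Z\rangle=0,\tag{13}$$
and so $\|X_1+\rho\|^2\le P_1+J$. Apply Lemma 1 to (12) with $A=X_1+W$, and Lemma 2 to (11). ∎

***Theorem 4:*** (a) $C_{PF}=C(P)$ if and only if $\Delta\ge1$.

(b) Uniformly for $0\le\Delta\le1$, as $P\to\infty$,
$$C_{PF}=R_*+O(P^{-3/2})=\tfrac12\log\Big(P+1-\tfrac14(1-\Delta)^2+O(P^{-1/2})\Big).$$

***Remark 4.1:*** The bounds are already close at moderate power. For $P_1=P_2=10$, Theorems 1 and 3 give $10.75\le e^{2C_{PF}}\le10.83$. The lattice rate and the outer bound of [11] correspond to $10.5$ and $11$.

***Proof:*** (a) Sufficiency is Theorem 2. For necessity, assume $C_{PF}=C(P)$.

Suppose $P_1\le P_2$. The maximizer in Theorem 3 satisfies $\psi_{P_1}(J)\ge\sqrt{1+P_1}$, so $J=1$. Then $\varphi_{P_2}(1)\ge\sqrt{1+P_1}$, which says $P_2\ge P_1+1$.

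Suppose $P_2<P_1$. By (11) and Lemma 2, Lemma 3 applies with $S=S_2$, $X=X_2$ and $p=P_2$. For $A=X_1+W$, its part (a) and (13) give
$$\|A-L\|^2=\|X_1+\rho/J_0\|^2+o(1)\le P_1+1/J_0+o(1).$$
Its part (b) and (12) give $1+P_2\le J_0P_1+1$, which says $P_1\ge P_2+1$.

(b) From (1),
$$e^{2R_*}=\frac{(2P+1+\Delta)^2}{4P+(1+\Delta)^2}=P+1-\tfrac14(1-\Delta)^2+O(1/P).$$
Let $J$ be a maximizer in Theorem 3 and put $c=\sqrt{P(1-J)}$. For large $P$,
$$P\le e^{2R_*}\le\varphi_{P_2}(J)^2\le P+2-c^2+2\sqrt2\,c.$$
Hence $c$ is bounded, and
$$\psi_{P_1}(J)^2=P_1+1-c^2+O(P^{-1/2}),\qquad\varphi_{P_2}(J)^2=P_2+1-(1-c)^2+O(1/P).$$
The first main term decreases for $c\ge0$, and the second increases on $[0,1]$. They cross at $c=(1+P_1-P_2)/2\in[0,1]$, where both equal $P+1-\frac14(1-\Delta)^2$. Their minimum never exceeds this value. Theorems 1 and 3 now give (b). ∎

It remains to check that these rates need feedback.

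***Theorem 5:*** (a) If $C_{NF}=C(P)$, then $\Delta\ge2+1/P$.

(b) If $P_1=P_2=P\to\infty$, then $C_{NF}\le\frac12\log(P+\frac12+O(P^{-1/2}))$.

Consequently $C_{PF}>C_{NF}$ whenever $1\le\Delta<2+1/P$, and also for all sufficiently large equal powers.

***Converse:*** Take $Q_1=Q_2=Q\to\infty$, $G=S_1+S_2+X_1+X_2$ and $W=G+Z$. Fano's inequality gives a sequence of codes with $C_{NF}\le g(2Q)-h_\Theta(W)+o(1)$.

Let $A=S_1+S_2+F$, where $\|F\|$ is bounded and $F$ is a function of $(\Theta,S_k)$ for a single $k\in\{1,2\}$. Estimating $S_k$ by $A/2$ shows that
$$h_\Theta(A)=2g(Q)-h_\Theta(S_k|A)\ge2g(Q)-g\big((\sqrt{Q/2}+\|F\|/2)^2\big)=g(2Q)-o(1).$$
Every such $A$ therefore satisfies
$$C_{NF}\le h_\Theta(A)-h_\Theta(W)+o(1).\tag{14}$$

(a) Assume $P_1\le P_2$, by symmetry. By (14) with $F=X_2$ and Lemma 2, Lemma 3 applies with $S=S_1+S_2+X_2$, $X=X_1$ and $p=P_1$. Now take $F=X_1/J_0$, so that $A=L-X_2$. Lemma 3(b) and (14) give $1+P_1\le J_0P_2$. This is $P_2\ge P_1+2+1/P_1$.

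(b) Given $\Theta$, the inputs are independent and $\rho$ has mean zero. Centering the inputs given $\Theta$ and using (6), we get
$$|\langle X_1+X_2,\rho\rangle|\le\sqrt{2PJ(1-J)}.$$
So for at least one $k$, the vector $A=G-X_k$ satisfies
$$\|A-W+\rho\|^2=\|X_k\|^2+1-J-2\langle X_k,\rho\rangle\le P+1-J+\sqrt{2PJ(1-J)}.$$
Apply Lemma 1 to (14), and pass to a subsequence along which $J$ converges. With $c^2=P(1-J)\le P$ at the limit,
$$e^{2C_{NF}}\le P+\sqrt2\,c-\big(1-O(P^{-1/2})\big)c^2\le P+\tfrac12+O(P^{-1/2}).$$
The final assertion follows by comparison with Theorem 4. ∎

## Conclusion

For the Gaussian MAC with a common state and two strong private states, all known non-causally, one feedback link attains the single-user bound exactly when the input powers differ by at least the noise power. It does not matter which transmitter has the link, and for such powers a second link adds nothing. At equal high powers, one link changes the sum capacity from $\frac12\log(P+\frac12+o(1))$ to $\frac12\log(P+\frac34+o(1))$.

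Two questions remain open when $|P_1-P_2|<1$. The first is the exact partial-feedback capacity at finite power. The second is the two-sided capacity, for which we have shown only $R_*\le C_{TSF}\le C(P)$.
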